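\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax-Optimal Robust Estimation for Resilient Families\\ via Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design a Generative Adversarial Network (GAN) loss whose projection estimator has optimal finite-sample error on generalized resilience families. Let $\rho$ be the resilience function, $\epsilon$ the corruption level, and $\gamma=(d+\log(1/\delta))/n$. The GANs of Zhu, Jiao and Jordan~\cite{zjj} have an error bound of order $\rho(\tilde\epsilon)+\tilde\epsilon\log(1/\tilde\epsilon)$, where $\tilde\epsilon\asymp\epsilon+\sqrt\gamma$. We reduce it to
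$\rho(\epsilon)+(\gamma\int_\gamma^{1/2}\rho(x)^2x^{-2}\,dx)^{1/2}$
for every pseudonorm whose test functions are polynomials of bounded degree in $d$ parameters. In this generality the bound is sharp for every concave $\rho$. For Euclidean mean estimation we characterize the minimax rate of every resilience family and show that the GAN attains it up to a universal constant. The loss does not depend on $\epsilon$, $\delta$ or $n$, and the corruption may be adaptive. The main ingredients are a variance penalty on a multiscale family of discriminators and a local maximal inequality for these discriminators that has no logarithmic factor.
\end{abstract}

\section{Introduction}

Robust statistics asks how well a feature of a distribution $p^\star$ can be recovered when part of the data is wrong. In the model we study, $n$ independent samples are drawn from $p^\star$, and an adversary who sees them replaces at most $\epsilon n$. From the resulting empirical distribution $\hat p_n$ we must produce an estimate whose loss is small with probability $1-\delta$. In mean estimation, for example, we may output a distribution $q$ and incur the loss $\|\bE_q[X]-\bE_{p^\star}[X]\|_2$.

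A general assumption that makes this possible is resilience~\cite{scv,zjs}: deleting a fraction $x$ of the mass of $p^\star$ moves the feature by at most $\rho(x)$. Zhu, Jiao and Steinhardt~\cite{zjs} project $\hat p_n$ onto the resilient family under a generalized Kolmogorov--Smirnov distance. Their error is of order $\rho(\tilde\epsilon)$, where $\tilde\epsilon\asymp\epsilon+\sqrt\gamma$ and $\gamma=(d+\log(1/\delta))/n$. GANs give differentiable projection losses, and have been analyzed for Gaussian and elliptical models in~\cite{glyz,gyz,wt}. The main theorem of Zhu, Jiao and Jordan~\cite{zjj} extends them to resilient families. Its bound is of order $\rho(\tilde\epsilon)+\rho_Z(\tilde\epsilon)$, where $\rho_Z$ comes from the activation function and is $\tilde\epsilon\log(1/\tilde\epsilon)$ for the sigmoid. This treats sampling error as corruption of size $\sqrt\gamma$. Under bounded covariance it gives $\sqrt\epsilon+\gamma^{1/4}$, which those authors point out is suboptimal.

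Other estimators have sharp rates under moment assumptions. This is known for means with finite variance~\cite{lm,dkp} or infinite variance~\cite{ctbj}, and for covariances and higher moment tensors~\cite{az,ort}. In one dimension there are sharp results for general tails~\cite{dlsv,vpz}. Two general high-dimensional results are closest to ours. The first, in~\cite[Appendix G]{zjs}, combines univariate estimators over a net of $5^d$ directions. This replaces $\log(1/\delta)$ by $d+\log(1/\delta)$ in the univariate rate, which we will see is optimal for some $\rho$ but not for all. The second is the trimmed mean of Oliveira and Resende~\cite{or}, which is tuned to $\epsilon$ and $\delta$ and applies to arbitrary function classes. Its error contains a complexity term that, as they remark, was known to be necessary only for Gaussian vectors. To our knowledge, the minimax rate of a general resilience family has not been determined, and no GAN has been shown to be optimal on these families.

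Our contributions are the following.
\begin{itemize}
\item We give a GAN loss, of the form considered in~\cite{zjj}, whose error is at most a constant times
\begin{equation}\label{eq:Psi}
\Psi_\rho(\epsilon,\gamma)=\rho(\epsilon)+\Big(\gamma\int_\gamma^{1/2}\frac{\rho(x)^2}{x^2}\,dx\Big)^{1/2}.
\end{equation}
There is no term from the activation function, and one loss serves all $\epsilon$, $\delta$ and $n$ (Theorem~\ref{thm:main}). The proof uses a maximal inequality without the usual VC logarithm (Lemma~\ref{lem:max}).
\item We prove matching lower bounds. For mean estimation in $\ell_1$ or $\ell_2$, the GAN is minimax optimal up to a universal constant for \emph{every} $\rho$ (Corollary~\ref{cor:mean}). For instance, the rate for $\rho(x)=\sqrt x$ is $\sqrt\epsilon+\sqrt{\gamma\log(1/\gamma)}$, so this family is strictly harder than bounded covariance.
\item We obtain the corresponding improvements for second-moment estimation and linear regression (Corollaries~\ref{cor:sec} and~\ref{cor:reg}).
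\end{itemize}
As in~\cite{zjj}, the family is assumed known and the guarantees concern global minimizers of the loss. We make no claim about the running time of training.

\section{Preliminaries}

The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. Function classes are assumed pointwise separable, so that suprema are measurable. For an Orlicz function $\psi$ we write $\|U\|_\psi=\inf\{t>0:\bE\psi(|U|/t)\le1\}$. An \emph{$x$-deletion} of $p$ is a distribution $\nu\le p/(1-x)$. For a real random variable $U$, let $U^*$ be the decreasing rearrangement of $|U|$ on $(0,1)$. We use the standard identities
\begin{equation}\label{eq:m}
m_U(x):=\int_0^xU^*(z)\,dz=\sup_{0\le g\le1,\ \bE g\le x}\bE[|U|g]=\inf_{Q\ge0}\{Qx+\bE(|U|-Q)_+\}.
\end{equation}

\subsection{Estimation Tasks and Their Dimension}

For a class $\sF=-\sF$ of real functions, the loss is the pseudonorm $W_\sF(p,q)=\sup_{f\in\sF}(\bE_pf-\bE_qf)$. Mean estimation in a norm corresponds to the linear functions in the dual unit ball. Second-moment estimation in the spectral norm corresponds to $\sF_{\sf sec}=\{\pm(v^\top x)^2:\|v\|_2\le1\}$. Linear regression does not have a pseudonorm loss and is treated in Section~\ref{sec:reg}.

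The \emph{pooled dimension} $V$ of $\sF$ is the VC dimension of the sets
\[
\Big\{(\mu,y):\int(f+t)\,d\mu>y\Big\},\qquad f\in\sF,\ t\in\bR,
\]
where $y\in\bR$ and $\mu$ ranges over finitely supported signed measures. Restricting $\mu$ to unit point masses would give the usual pseudo-dimension.

Suppose $\sF=\{f_\theta:\theta\in\Theta\}$ for an arbitrary $\Theta\subset\bR^d$, and each map $\theta\mapsto f_\theta(x)$ is a polynomial of degree at most $k\ge1$. Then $\int(f_\theta+t)\,d\mu-y$ is such a polynomial in $(\theta,t)$. By Warren's bound, $N\ge l$ polynomials of degree at most $k$ in $l$ variables have at most $(8ekN/l)^l$ sign patterns~\cite{gj}. Hence
\begin{equation}\label{eq:warren}
V\le Cd\log(2k).
\end{equation}
In particular $V\le Cd$ in all three tasks.

\subsection{Generalized Resilience and the Rate Function}

A \emph{tail class} $\sC$ is a set of centered laws on $\bR$ with $0<\sup_{U\in\sC}\bE|U|<\infty$. Let $\GG_\sF(\sC)$ be the set of $p$ under which $f(X)-\bE_pf$ has its law in $\sC$ for every $f\in\sF$. One example is the Orlicz ball $\sC_\psi=\{U:\bE U=0,\ \|U\|_\psi\le1\}$.

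Our main example is given by a nondecreasing $\rho:(0,1/2]\to(0,\infty)$, with $\rho(0):=\rho(0+)$. The class $\sC_\rho$ consists of the centered laws whose $x$-deletions have mean in $[-\rho(x),\rho(x)]$ for all $x\le1/2$. We exclude the trivial case where it contains only the point mass at zero. The family $\GG_\sF(\rho):=\GG_\sF(\sC_\rho)$ is the generalized resilience set.\footnote{In~\cite{zjj} the condition is also imposed for $x>1/2$. Exchanging the deleted and the retained mass shows that their family equals ours with $\rho(x)$ replaced by $\min\{\rho(x),x\rho(1-x)/(1-x)\}$, or by the largest nondecreasing minorant of this function. So their families are among ours.}

For a tail class $\sC$ define
\[
b(Q)=\sup_{U\in\sC}\bE(|U|-Q)_+,\qquad s(Q)^2=\sup_{U\in\sC}\bE\min(U^2,Q^2),
\]
\begin{equation}\label{eq:R}
\RR(\epsilon,\gamma)=\inf_{Q\ge0}\big\{b(Q)+Q(\epsilon+\gamma)+s(Q)\sqrt\gamma\big\},\qquad \beta(\epsilon)=\RR(\epsilon,0).
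\end{equation}
The function $b$ is nonincreasing and $1$-Lipschitz. The function $\beta$ is concave and nondecreasing, and $m_U\le\beta$ for $U\in\sC$. For $K\ge1$ and $x\le1$,
\begin{equation}\label{eq:Rfacts}
\RR(K\epsilon,K\gamma)\le K\RR(\epsilon,\gamma),\quad
\RR(\epsilon+x,\gamma)\le\RR(\epsilon,\gamma)+\beta(x),\quad
\RR\le b(0),\quad \beta(x)\ge x\,b(0).
\end{equation}
For the second inequality use the smaller of the two values of $Q$, and for the last use $b(Q)+Q\ge b(0)$.

The lower bounds use a dual quantity. For an integrable random variable $a\ge0$, let
\[
N_\gamma(a)=\sup\{\bE[a\tau]:\ \tau=\tau(a)\in[0,1],\ \bE\tau^2\le\gamma\}.
\]

\begin{lemma}[Evaluating the rate]\label{lem:rate}
Let $0<\gamma\le1/4$ and $0\le\epsilon\le1/2$.
\begin{enumerate}
\item If $r>0$, $N_\gamma(a)\le r$ and $\ell=r/\gamma$, then $\bE\min(a,\ell)^2\le\gamma\ell^2$ and $\bE[a\one_{a>\ell}]\le r$. Moreover, $\RR(0,\gamma)\asymp\sup_{U\in\sC}N_\gamma(|U|)$.
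\item Let $\sC=\sC_\rho$. On $(0,1/2]$ we have $m_U\le2\rho$ for $U\in\sC_\rho$, and $\beta\le4\rho$. Conversely, if $m_U\le K\rho$ on $(0,1/2]$, then $(U-\bE U)/(4K)\in\sC_\rho$.
\item For $\sC=\sC_\rho$ we have $\RR(\epsilon,\gamma)\lesssim\Psi_\rho(\epsilon,\gamma)$. If $\rho$ is concave, then $\RR(\epsilon,\gamma)\asymp\Psi_\rho(\epsilon,\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\tau=\min(a/\ell,1)$, so that $a\tau\ge\ell\tau^2$. If $\bE\tau^2>\gamma$, then $\tau\sqrt{\gamma/\bE\tau^2}$ is feasible and gives $N_\gamma(a)\ge\ell\sqrt{\gamma\bE\tau^2}>r$, a contradiction. So $\bE\tau^2\le\gamma$ and $\bE[a\tau]\le r$, which gives both inequalities. Taking $r=\sup_UN_\gamma(|U|)$ and $Q=\ell$ yields $\RR(0,\gamma)\le3r$. In the other direction, every feasible $\tau$ satisfies $\bE[|U|\tau]\le b(Q)+s(Q)\sqrt\gamma$ by Cauchy--Schwarz.

(2) Let $0\le g\le1$ and $\bE g\le x$. Deleting the mass $g\one_{U>0}$ shows that $\bE[U_+g]\le\rho(x)$, and the negative part is treated in the same way. Thus $m_U(x)\le2\rho(x)$ and $U^*(x)\le2\rho(x)/x$. It follows that $b(2\rho(x)/x)\le2\rho(x)$, and so $\beta\le4\rho$. For the converse, $m_{U-\bE U}\le2m_U$, and an $x$-deletion moves the mean by at most $m_{U-\bE U}(x)/(1-x)$.

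(3) Let $I=\int_\gamma^{1/2}\rho(x)^2x^{-2}dx$, so that $\gamma I\ge\rho(\gamma)^2/2$. For $Q=2\rho(\gamma)/\gamma$, the bound on $U^*$ and its monotonicity give $s(Q)^2\le\gamma Q^2+12I$. Hence $\RR(0,\gamma)\lesssim\sqrt{\gamma I}$, and~\eqref{eq:Rfacts} gives the upper bound.

Now let $\rho$ be concave. Let $a_x\ge0$ be a random variable whose rearrangement is $\rho(x)/x$ on $(0,x)$, $\rho'$ on $(x,1/2)$, and $0$ afterwards. Then $m_{a_x}\le\rho$, with equality on $[x,1/2]$. By (2), $a_x/4$ with an independent random sign lies in $\sC_\rho$. This gives $\beta\ge\rho/4$. Also $\tau=\sqrt\gamma\,a_\gamma/\|a_\gamma\|_{L_2}$ is at most $1$. Hardy's inequality $\int_0^1(m_a(x)/x)^2dx\le4\bE a^2$ therefore gives
\begin{equation}\label{eq:hardy}
N_\gamma(a_\gamma)\ge\sqrt\gamma\,\|a_\gamma\|_{L_2}\ge\tfrac12\sqrt{\gamma I},
\end{equation}
and (1) completes the proof.
\end{proof}

\section{A Variance-Penalized Framework for the Design of GANs}

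Fix an activation $T$ that is odd, nondecreasing and $1$-Lipschitz, equals the identity on $[-1/2,1/2]$, and is constant on $[1,\infty)$. The hard tanh $\phi(y)=\max(-1,\min(y,1))$ is one example, and $T$ may also be infinitely differentiable. In every case $T=T\circ\phi$ and $|\phi|/2\le|T|\le|\phi|$.

The discriminators are arranged in levels, one for each target accuracy $r_j$. Let $r_0>0$ solve $b(64r_0)=r_0$, and set
\[
r_j=2^{-j}r_0,\qquad Q_j=\min\{Q\ge64r_0:b(Q)\le r_j\},
\]
\[
u_j=\frac{r_j}{4Q_j},\qquad w_j=\min\Big\{u_j,\frac{r_j^2}{s(4Q_j)^2}\Big\},\qquad\lambda_j=\frac{w_j}{u_j}.
\]
The \emph{levels} are the integers $j\ge0$ for which $Q_j$ exists. Up to constants, level $j$ will tolerate $\epsilon\le u_j$ and $\gamma\le w_j$. The definitions give
\begin{equation}\label{eq:levels}
r_0\ge b(0)/65,\qquad u_0=2^{-8},\qquad w_0\ge2^{-16},\qquad u_{j+1}\le u_j/2,\qquad w_{j+1}\le w_j/2.
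\end{equation}
With $\sH_j=\{T((f+t)/(4Q_j)):f\in\sF,\ t\in\bR\}$, our loss is
\begin{equation}\label{eq:A}
A(q,p)=\sup_j\ \sup_{h\in\sH_j}\ w_j\big(\bE_ph-\bE_q[h+\lambda_jh^2]-3u_j\big).
\end{equation}
This has the form $\sup_{(d_1,d_2)}\bE_qd_1+\bE_pd_2$ with $|d_2|\le1/2$ that is used in~\cite{zjj}. It depends only on $T$, $\sF$ and $\sC$. We call $q\in\GG$ a \emph{GAN projection} onto $\GG$ if
\[
A(q,\hat p_n)\le\inf_{q'\in\GG}A(q',\hat p_n)+n^{-2}.
\]

The components of~\eqref{eq:A} have precedents. The quadratic term appears in the $\chi^2$-GAN~\cite{fgan} and in offset empirical processes~\cite{lrs}. Minimum-distance estimators over VC classes were recently adapted to Hellinger loss in~\cite{cl}. The weights and offsets place Lepski's method~\cite{lepski} inside a single loss; see~\cite{dllo} for a related way of adapting to $\delta$.

Our first lemma takes the place of the mean cross lemma of~\cite{zjj}. It uses the monotonicity of $T$ as in the analysis of M-estimators~\cite{catoni}.

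\begin{lemma}[Small loss implies close means]\label{lem:modulus}
Suppose that $A(q,p)$ and $A(q',p)$ are both at most $2u_Jw_J$ for some level $J$. If the centered law of $f\in\sF$ lies in $\sC$ under both $q$ and $q'$, then $|\bE_qf-\bE_{q'}f|\le20r_J$.
\end{lemma}

\begin{proof}
We drop the index $J$. Let $U\in\sC$, $|z|\le Q$, $\zeta=z/(4Q)$ and $h=T((U+z)/(4Q))$. We have $|T(y)-y|\le(|y|-1/2)_+$ and $|h|\le\min(|U|/(4Q),1)+|\zeta|$. Therefore
\begin{equation}\label{eq:bias}
|\bE h-\zeta|\le\frac{b(Q)}{4Q}\le u,\qquad
\lambda\bE h^2\le\frac{2\lambda s(4Q)^2}{16Q^2}+2\zeta^2\le2u+2\zeta^2.
\end{equation}
Since $\sH_J=-\sH_J$, the hypothesis gives $|\bE_ph-\bE_qh|\le\lambda\bE_qh^2+5u$ on $\sH_J$, and likewise for $q'$. Apply~\eqref{eq:bias} under $q$ with $z=0$, and under $q'$ with $z=20r\le Q$. As $u\le2^{-8}$, we get
\[
\bE_pT\Big(\frac{f-\bE_qf}{4Q}\Big)\le8u<12u-800u^2\le\bE_pT\Big(\frac{f-\bE_{q'}f+20r}{4Q}\Big).
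\]
Since $T$ is nondecreasing, $\bE_{q'}f-20r<\bE_qf$. Now exchange $q$ and $q'$.
\end{proof}

Next we bound the sampling error. Write $Ph=\bE_Ph$, and let $P_n$ be the empirical measure of $n$ independent samples from $P$. For a bounded VC class with $Ph^2\le\sigma^2$, the usual bound has leading term $\sigma\sqrt{V\log(e/\sigma)/n}$~\cite{gk}. We remove the logarithm by mapping a ball of radius $\sigma$ to a class of constant radius, using signed sums of about $\sigma^{-2}$ samples. Applying VC theory to block sums is an idea from the median-of-means literature, in particular~\cite{depersin}. Here the blocks occur only in the proof.

\begin{lemma}[Local maximal inequality]\label{lem:max}
For every distribution $P$, level $j$ and $\sigma>0$,
\[
\bE\sup_{h\in\sH_j:\ Ph^2\le\sigma^2}|(P_n-P)h|\le C\big(\sigma\sqrt{V/n}+V/n\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U=\{(f+t)/(4Q_j):f\in\sF,\ t\in\bR\}$. We first prove that, for every $P$, $\sigma>0$ and $0<\tau\le1$,
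\begin{equation}\label{eq:pack}
\text{any $\tau\sigma$-separated subset of }\{\phi(g):g\in\mathcal U,\ P\phi(g)^2\le\sigma^2\}\subset L_2(P)\text{ has size}\le(C/\tau)^{CV}.
\end{equation}
A class bounded by $3$ with pseudo-dimension at most $V$ has $\tau$-packing number at most $(C/\tau)^{CV}$ in $L_2$ of any probability measure~\cite[Theorem 2.6.7]{vw}. Clipping does not increase pseudo-dimension. This proves~\eqref{eq:pack} when $\sigma^2>1/8$.

For $\sigma^2\le1/8$, let $M=\lfloor1/(8\sigma^2)\rfloor\ge1/(16\sigma^2)$. Take independent $X_1,\dots,X_M\sim P$ and independent uniform signs $\xi_i$. Put $S_g=\sum_{i\le M}\xi_ig(X_i)$, and let $\Phi$ be clipping to $[-3,3]$. By the definition of $V$, the class $\{\Phi(S_g):g\in\mathcal U\}$ has pseudo-dimension at most $V$. So it suffices to show that, for $g,g'$ as in~\eqref{eq:pack} and $\Delta=\phi(g)-\phi(g')$,
\begin{equation}\label{eq:embed}
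\bE\big(\Phi(S_g)-\Phi(S_{g'})\big)^2\ge\frac M4P\Delta^2\ge\frac{P\Delta^2}{64\sigma^2}.
\end{equation}

Let $B=\{|g|>1\}\cup\{|g'|>1\}$ and $P'=P(\cdot\mid B^c)$. Then $MP(B)\le2M\sigma^2\le1/4$, and $MP'g^2$ and $MP'g'^2$ are at most $1/4$. We bound the contributions of two disjoint events.

\emph{No sample lies in $B$.} This event has probability at least $3/4$. Condition on it and put $Z=S_g-S_{g'}=\sum_i\xi_i\Delta(X_i)$. Then $\bE Z^2=MP'\Delta^2\ge MP[\Delta^2\one_{B^c}]$, and
\[
\bE[Z^2S_g^2]=MP'[\Delta^2g^2]+M(M-1)\big(P'\Delta^2\,P'g^2+2(P'[\Delta g])^2\big)\le2\,\bE Z^2.
\]
The same bound holds for $g'$. Hence
\[
\bE\big[Z^2\one\{|S_g|\le3,\ |S_{g'}|\le3\}\big]\ge\bE\big[Z^2\big(1-(S_g^2+S_{g'}^2)/9\big)\big]\ge\tfrac59\bE Z^2.
\]
This event therefore contributes at least $\frac M4P[\Delta^2\one_{B^c}]$.

\emph{Exactly one sample lies in $B$.} Fix $i$ and $X_i=x\in B$. The other samples avoid $B$ with probability at least $3/4$; condition on this. Write $S_g=\xi_ig(x)+Y$ and $S_{g'}=\xi_ig'(x)+Y'$. By Chebyshev's inequality, $|Y'|\le2$ with probability at least $15/16$. Given $(Y,Y')$, we have $\xi_i(g(x)-g'(x))(Y-Y')\ge0$ with probability at least $1/2$. When both hold, the interval between $S_g$ and $S_{g'}$ contains the interval between $\xi_ig(x)+Y'$ and $\xi_ig'(x)+Y'$. The latter meets $[Y'-1,Y'+1]\subset[-3,3]$ in a set of length $|\Delta(x)|$. So $|\Phi(S_g)-\Phi(S_{g'})|\ge|\Delta(x)|$. Integrating over $x$ and summing over $i$ gives a contribution of at least $\frac M4P[\Delta^2\one_B]$. This proves~\eqref{eq:embed} and~\eqref{eq:pack}.

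To finish, let $\mathcal U_\sigma=\{g\in\mathcal U:P\phi(g)^2\le4\sigma^2\}$, which contains every $g$ with $PT(g)^2\le\sigma^2$. Let $\hat\sigma^2=\sup_{g\in\mathcal U_\sigma}P_n\phi(g)^2$. Both $T(g)$ and $\phi(g)^2/2$ are $1$-Lipschitz functions of $\phi(g)$ that vanish at zero. Symmetrization, Dudley's entropy integral, and~\eqref{eq:pack} applied to $(P_n,\hat\sigma)$ give
\[
\bE\sup_{g\in\mathcal U_\sigma}|(P_n-P)T(g)|+\bE\sup_{g\in\mathcal U_\sigma}|(P_n-P)\phi(g)^2|\le C\sqrt{V/n}\ \bE\hat\sigma.
\]
In particular $(\bE\hat\sigma)^2\le4\sigma^2+C\sqrt{V/n}\,\bE\hat\sigma$. Thus $\bE\hat\sigma\le2\sigma+C\sqrt{V/n}$, and the lemma follows.
\end{proof}

A standard peeling argument converts such a bound into one for the penalized process.

\begin{lemma}[Penalized deviations]\label{lem:offset}
Let $\sH$ be a class of functions bounded by $1$, and let $D_1,D_2\ge0$. Suppose that $\bE\sup_{h\in\sH:Ph^2\le\sigma^2}|(P_n-P)h|\le D_1+\sigma\sqrt{D_2}$ for all $\sigma>0$. For $0<\lambda\le1$ and $x\ge1$, with probability at least $1-e^{-x}$,
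\[
\sup_{h\in\sH}\big\{(P_n-P)h-\lambda Ph^2\big\}\le C\Big(D_1+\frac{D_2+x/n}{\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_\sigma$ be the supremum in the hypothesis. Talagrand's inequality~\cite{bousquet} gives $Z_\sigma\le C(\bE Z_\sigma+\sigma\sqrt{y/n}+y/n)$ with probability at least $1-e^{-y}$. Put $G=D_2+x/n$, and apply this with $\sigma_k=2^k\sqrt G/\lambda$ and $y=2^{k+1}x$ for each $k\ge0$. With probability at least $1-e^{-x}$ we get $Z_{\sigma_k}\le C(D_1+2^{3k/2}G/\lambda)$ for all $k$. The case $k=0$ covers $Ph^2\le\sigma_0^2$. If $\sigma_{k-1}^2<Ph^2\le\sigma_k^2$, the penalty is at least $4^{k-1}G/\lambda$. The claim follows because $\sup_k(C2^{3k/2}-4^{k-1})<\infty$.
\end{proof}

We can now state the main result. For a measurable set $B$, let
\[
\Rad_B=\bE\sup_{f\in\sF}\frac1n\sum_{i=1}^n\xi_i\big(f(X_i)-\bE_{p^\star}f\big)\one\{X_i\notin B\},
\]
where the $X_i$ are the uncorrupted samples and the $\xi_i$ are independent uniform signs.

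\begin{theorem}\label{thm:main}
Let $\sC$ be a tail class, let $p^\star\in\GG\subset\GG_\sF(\sC)$, and let $q$ be any GAN projection onto $\GG$. For $0<\delta\le1/2$, put $\gamma_0=\log(1/\delta)/n$ and $\gamma=V/n+\gamma_0$.
\begin{enumerate}
\item If $\epsilon+\gamma\le c$, then with probability at least $1-\delta$,
\[
W_\sF(p^\star,q)\le C\,\RR(\epsilon,\gamma).
\]
In particular, on the generalized resilience set $\GG_\sF(\rho)$,
\[
W_\sF(p^\star,q)\le C\rho(\epsilon)+C\Big(\gamma\int_\gamma^{1/2}\frac{\rho(x)^2}{x^2}\,dx\Big)^{1/2}.
\]
\item Fix a set $B$ with $\epsilon+p^\star(B)+\gamma_0\le c$ and $\Rad_B\le c\,b(0)$. With probability at least $1-\delta$,
\[
W_\sF(p^\star,q)\le C\big(\RR(\epsilon,\gamma_0)+\Rad_B+\beta(p^\star(B))\big).
\]
\item Let $\bar\epsilon=\sup_j\sup_{h\in\sH_j}|\bE_{\hat p_n}h-\bE_{p^\star}h|$. If $q$ is an exact minimizer and $\bar\epsilon\le c$, then $W_\sF(p^\star,q)\le C\beta(\bar\epsilon)$.
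\end{enumerate}
Parts 2 and 3 do not require $V<\infty$.
\end{theorem}

\begin{remark}
Since $\beta\le4\rho$, part 3 is a bound of the type in~\cite[Theorem 1]{zjj} with the term $\rho_Z$ removed. Part 1 is the main improvement. The trivial estimate $s(Q)\le Q$ already gives $\RR(\epsilon,\gamma)\lesssim\rho(\epsilon+\sqrt\gamma)$, and the gain comes from using the actual truncated variance. Part 2 is close to the bound for trimmed means in~\cite{or}, but the estimator need not know $\epsilon$ or $\delta$.

Sigmoid discriminators may also be used. A sigmoid network with one hidden layer can approximate $T$ within $n^{-2}$ uniformly on $\bR$. Substituting it for $T$ changes~\eqref{eq:A} by at most $5w_0n^{-2}<n^{-2}/2$. Minimizers of the modified loss are therefore GAN projections, and parts 1 and 2 apply to them.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $P=p^\star$, and let $P_n$ be the uncorrupted empirical measure. For $|h|\le1$ we have $|\bE_{\hat p_n}h-P_nh|\le2\epsilon$. Below, $K\ge3$ is a large universal constant, and $c$ is chosen after $K$.

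\medskip\noindent\textbf{1. Choice of a level.}
Let $\epsilon'\le u_0$, $\gamma'\le w_0$ and $y>\RR(\epsilon',\gamma')$. We claim that some level $J$ satisfies
\begin{equation}\label{eq:J}
u_J\ge\epsilon',\qquad w_J\ge\gamma',\qquad\min(4y,r_0)\le r_J\le8y.
\end{equation}
If $4y>r_0$, take $J=0$. Otherwise choose $J$ with $4y\le r_J<8y$, and choose $Q$ for which the expression in~\eqref{eq:R} at $(\epsilon',\gamma')$ is at most $y$. Then $b(Q)\le y<b(64r_0)$, so $Q>64r_0$. Hence $J$ is a level and $Q_J\le Q$. It follows that $u_J\ge y/Q\ge\epsilon'+\gamma'$. Since $s(4Q_J)\le4s(Q)$, we also have $r_J^2/s(4Q_J)^2\ge y^2/s(Q)^2\ge\gamma'$.

\medskip\noindent\textbf{2. Reduction to a deviation bound.}
Let $\Delta_j=\sup_{h\in\sH_j}\{\bE_{\hat p_n}h-Ph-\lambda_jPh^2\}$. Suppose that
\begin{equation}\label{eq:star}
\Delta_j\le u_j+\max(u_j,u_J)+2^{|j-J|}\,\frac{w_J}{\lambda_j}\qquad\text{for all levels }j.
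\end{equation}
By~\eqref{eq:levels}, for $j\le J$ this gives $\Delta_j\le3u_j$. For $j>J$ it gives
\[
w_j(\Delta_j-3u_j)\le w_ju_J+2^{j-J}u_jw_J\le\tfrac32u_Jw_J.
\]
So $A(p^\star,\hat p_n)\le\frac32u_Jw_J$. In parts 1 and 2 we will have $u_J\ge w_J\ge K\gamma_0\ge2/n$, and in part 3 the minimization is exact. In each case $A(q,\hat p_n)\le2u_Jw_J$. Lemma~\ref{lem:modulus} then yields
\[
W_\sF(p^\star,q)\le20r_J\le160y.
\]
It remains to choose $\epsilon',\gamma',y$ and to verify~\eqref{eq:star}. For part 3, take $\epsilon'=\bar\epsilon$ and $\gamma'=0$. Then $\Delta_j\le\bar\epsilon\le u_J$, and we let $y\downarrow\beta(\bar\epsilon)$.

\medskip\noindent\textbf{3. Proof of part 1.}
Take $\epsilon'=2\epsilon$, $\gamma'=K\gamma$ and $y=2\RR(\epsilon',\gamma')\le2K\RR(\epsilon,\gamma)$. Put $x_j=2^{|j-J|}\log(3/\delta)$, so that $\sum_je^{-x_j}\le\delta$. By Lemmas~\ref{lem:max} and~\ref{lem:offset}, with probability at least $1-\delta$,
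\[
\Delta_j\le2\epsilon+C\,\frac{V+x_j}{n\lambda_j}\le u_J+C\,2^{|j-J|}\frac{\gamma}{\lambda_j}\qquad\text{for all }j.
\]
This implies~\eqref{eq:star} when $K\ge C$. The bound for $\GG_\sF(\rho)$ follows from Lemma~\ref{lem:rate}.

\medskip\noindent\textbf{4. Proof of part 2.}
Take $\epsilon'=K(\epsilon+P(B))$, $\gamma'=K\gamma_0$ and $y=2\RR(\epsilon',\gamma')+K\Rad_B$. By~\eqref{eq:Rfacts}, $y$ is at most a constant times the claimed bound. By~\eqref{eq:J} and $r_0\ge b(0)/65$, we have $r_J\ge K\Rad_B$.

Fix $j$, and write the members of $\sH_j$ as $h_{f,z}=T((f-Pf+z)/(4Q_j))$. We first reduce to $|z|\le z_0:=5Q_j$. The inequality $T(1)-T(t)\le(1-t)_+$ gives
\[
Ph_{f,z_0}\ge T(1)-u_j,\qquad Ph_{f,-z_0}\le-T(1)+u_j.
\]
Also $h_{f,z}$ is nondecreasing in $z$, and $|h_{f,z}|\le T(1)$. So for $z>z_0$ we have $(P_n-P)h_{f,z}\le u_j$. For $z<-z_0$ we have
\[
(P_n-P)h_{f,z}\le(P_n-P)h_{f,-z_0}+u_j,\qquad Ph_{f,z}^2\ge(\tfrac12-u_j)^2\ge\tfrac15Ph_{f,-z_0}^2.
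\]
Consequently
\[
\Delta_j\le2\epsilon+u_j+\sup_{f\in\sF,\ |z|\le z_0}\Big((P_n-P)h_{f,z}-\frac{\lambda_j}5Ph_{f,z}^2\Big)_+.
\]

Suppose $|z|\le z_0$ and $Ph_{f,z}^2\le\sigma^2$. Monotonicity and~\eqref{eq:bias} at $z/5$ give $|z|/(20Q_j)\le\sigma+u_j$. Split $h=h\one_B+h\one_{B^c}$, and apply symmetrization and contraction to the second part. Over these $(f,z)$ we obtain
\[
\bE\sup|(P_n-P)h_{f,z}|\le C\Big(P(B)+\frac{\Rad_B}{Q_j}+\frac{\sigma+u_j}{\sqrt n}\Big).
\]
Apply Lemma~\ref{lem:offset} with the $x_j$ of the previous step. With probability at least $1-\delta$, for all $j$,
\[
\Delta_j\le u_j+C\Big(\epsilon+P(B)+\frac{\Rad_B}{Q_j}+\frac{u_j}{\sqrt n}\Big)+C\,2^{|j-J|}\frac{\gamma_0}{\lambda_j}.
\]
Here $\epsilon+P(B)\le u_J/K$, $\gamma_0\le w_J/K$ and $1/n\le2c$. Moreover $\Rad_B/Q_j\le r_J/(KQ_j)\le4\max(u_j,u_J)/K$. So~\eqref{eq:star} holds when $K$ is large and $c$ is small.
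\end{proof}

\section{Applications of Theorem~\ref{thm:main} and Their Optimality}

In this section $\gamma_0=\log(1/\delta)/n$, $\gamma_1=d/n$ and $\gamma=\gamma_0+\gamma_1$. We assume $\delta\le1/8$ and $\epsilon+\gamma\le c$. By~\eqref{eq:warren} and~\eqref{eq:Rfacts}, using $d$ in place of $V$ affects only constants. The \emph{minimax error} $\MM$ of a family is the infimum of the $r$ for which some estimator has loss at most $r$ with probability at least $1-\delta$, for every member of the family and every adversary. That estimator may depend on $\epsilon$ and $\delta$.

\subsection{Mean estimation}

In the Euclidean norm, the effect of the dimension depends on how large $\|X-\bE X\|_2$ can be within the family. With $\bar X=X-\bE_pX$, define
\[
\DD(p)=\inf_{L\ge0}\Big\{\Big(\frac1n\bE_p\big[\|\bar X\|_2^2\one\{\|\bar X\|_2\le L\}\big]\Big)^{1/2}+\beta\big(\bP_p(\|\bar X\|_2>L)\big)\Big\}.
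\]

\begin{corollary}\label{cor:mean}
Let $\sF$ be the dual unit ball of a norm on $\bR^d$, and let $\rho$ be any resilience function. Let $p^\star\in\GG_\sF(\rho)$, and let $q$ be a GAN projection onto this family. With probability at least $1-\delta$,
\[
\|\bE_qX-\bE_{p^\star}X\|\le C\,\RR(\epsilon,\gamma).
\]
For the $\ell_1$ and $\ell_2$ norms the error is at most $C\MM$ with probability at least $1-\delta$, and
\[
\MM_{\ell_1}\asymp\RR(\epsilon,\gamma),\qquad
\MM_{\ell_2}\asymp\RR(\epsilon,\gamma_0)+\sup_{p\in\GG_\sF(\rho)}\DD(p).
\]
These constants do not depend on $\rho$. In particular, $\MM_{\ell_2}$ has the following orders, up to factors depending on $\alpha$.
\begin{center}
\begin{tabular}{lll}
\toprule
$\rho(x)$ & $\MM_{\ell_2}$ and the error of $q$ & bound of~\cite{zjj}, with $\tilde\epsilon=\epsilon+\sqrt\gamma$\\
\midrule
$x^\alpha,\ 0<\alpha<1/2$ & $\epsilon^\alpha+\gamma^\alpha$ & $\epsilon^\alpha+\gamma^{\alpha/2}$\\
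$\sqrt x$ & $\sqrt\epsilon+\sqrt{\gamma\log(1/\gamma)}$ & $\sqrt\epsilon+\gamma^{1/4}$\\
$x^\alpha,\ 1/2<\alpha<1$ & $\epsilon^\alpha+\sqrt\gamma$ & $\epsilon^\alpha+\gamma^{\alpha/2}$\\
$x\log^\alpha(e/x),\ 1/2\le\alpha\le1$ & $\epsilon\log^\alpha(e/\epsilon)+\sqrt\gamma$ & $\tilde\epsilon\log(1/\tilde\epsilon)$\\
$x$ & $\epsilon+\sqrt{\gamma_0}$ & $\tilde\epsilon\log(1/\tilde\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The $\ell_1$ case shows that the bound $\RR(\epsilon,\gamma)$ in Theorem~\ref{thm:main} cannot be improved for any $\rho$. By Lemma~\ref{lem:rate}, the same is true of~\eqref{eq:Psi} for any concave $\rho$. The last row shows that the Euclidean rate can be smaller than $\RR(\epsilon,\gamma)$, and that the same loss attains it.

For bounded covariance take $\sC=\{U:\bE U=0,\ \bE U^2\le1\}$. Then $b(Q)\le1/Q$ and $s\le1$, so the GAN has error $O(\sqrt{\epsilon+\gamma})$. This is the optimal rate, attained by other methods in~\cite{lm,dkp}, and it closes the gap noted in~\cite[Remark 2]{zjj}.
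\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
\textbf{Upper bounds.} The first bound is part 1 of Theorem~\ref{thm:main}. For $\ell_2$, choose $L$ attaining $\DD(p^\star)$ up to an additive $\RR(\epsilon,\gamma_0)$, and let $B=\{\|\bar X\|_2>L\}$. By Jensen's inequality, $\Rad_B$ is at most the first term in the definition of $\DD$. If the conditions of part 2 hold, it gives error $\lesssim\RR(\epsilon,\gamma_0)+\DD(p^\star)$. If they fail, then $\Rad_B+\beta(p^\star(B))\gtrsim b(0)\ge\RR(\epsilon,\gamma)$ by~\eqref{eq:Rfacts}, and part 1 gives the same bound.

For the lower bounds it suffices to construct distributions with $m_{f(X)}\lesssim\rho$ for all $f\in\sF$. By Lemma~\ref{lem:rate}(2), rescaling by a constant puts them in the family.

\medskip\noindent\textbf{Corruption.} For $\epsilon>0$, compare $X=0$ with $X=ae_1$, where $a=\beta(\epsilon)/\epsilon$ with probability $\epsilon/4$ and $a=0$ otherwise. Concavity of $\beta$ gives $m_a\le\beta\le4\rho$. By Markov's inequality, the adversary can set all samples to zero with probability at least $3/4$. Hence $\MM\gtrsim\beta(\epsilon)$ in both norms.

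\medskip\noindent\textbf{Confidence.} We tilt a symmetric law by a bounded function of its magnitude; a similar tilt is used in~\cite{dlsv}. Put $\kappa=1/20$. Two signs with means $\pm y$, where $|y|\le1/2$, have Kullback--Leibler divergence at most $3y^2$. Suppose $m_a\lesssim\rho$, and let $\tau$ be feasible for $N_{\gamma_0}(a)$. Let $X=a\xi e_1$, where $\xi$ is a sign with $\bE[\xi\mid a]=\pm\kappa\tau$. The two means differ by $2\kappa\bE[a\tau]$, and the $n$-sample divergence is at most $3\kappa^2\log(1/\delta)$. By the Bretagnolle--Huber inequality~\cite[Lemma 2.6]{tsybakov}, every test errs under one of the laws with probability at least $\delta^{3\kappa^2}/4>\delta$. So $\MM\gtrsim N_{\gamma_0}(a)$. Take $a=|U|$ with $U\in\sC_\rho$ and use Lemma~\ref{lem:rate}(1). Together with the corruption bound, this gives $\MM\gtrsim\RR(\epsilon,\gamma_0)$ in both norms.

\medskip\noindent\textbf{Dimension.} Let $\tau$ be feasible for $N_{\gamma_1}(a)$. For $\omega\in\{\pm1\}^d$ define $X$ as follows.
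\begin{itemize}
\item For $\ell_1$, let $X=a\xi e_I$. Here $I$ is uniform on $\{1,\dots,d\}$ and independent of $a$, and $\xi$ is a sign with $\bE[\xi\mid a,I]=\kappa\tau\omega_I$.
\item For $\ell_2$, let $X=a\xi$. Given $a$, the coordinates of $\xi\in\{\pm1\}^d$ are independent with means $\kappa\tau\omega_i/\sqrt d$.
\end{itemize}
In both cases $\bE X$ is a nonnegative multiple of $\omega$ with norm $\kappa\bE[a\tau]$. Changing one coordinate of $\omega$ gives an $n$-sample divergence of at most $3\kappa^2$, and hence total variation at most $1/10$. For uniform $\omega$, the signs of any estimate are therefore wrong in at least $0.45d$ coordinates on average. They are then wrong in at least $d/10$ coordinates with probability greater than $1/3$. Thus $\MM\gtrsim N_{\gamma_1}(a)$, provided $m_{f(X)}\lesssim\rho$ for all $f\in\sF$.

For $\ell_1$ we have $|f(X)|\le a$, so we may take $a=|U|$ for any $U\in\sC_\rho$. This gives $\MM_{\ell_1}\gtrsim\RR(0,\gamma_1)$, and~\eqref{eq:Rfacts} completes that case.

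For $\ell_2$, let $\Gamma\ge0$ be an independent variable with $\bP(\Gamma>t)=e^{-t^2}\one\{t<\sqrt d\}$. Let $\theta$ be independent and uniform on the unit sphere. For $\|v\|_2\le1$ and $t\ge0$,
\begin{equation}\label{eq:tails}
\bP(|v^\top\xi|>2t\mid a)\le4\,\bP(\Gamma>t)\le C\,\bP(4\sqrt d\,|\theta_1|>t).
\end{equation}
The first inequality follows from Hoeffding's inequality, since $|\bE[v^\top\xi\mid a]|\le1$ and $|v^\top\xi|\le\sqrt d$. The second is trivial for $d=1$. For $d\ge2$, the density of $\theta_1$ is at least $c\sqrt d\,e^{-dy^2}$ on $|y|\le1/2$, and we integrate it over $[t/(4\sqrt d),(t+1)/(4\sqrt d)]$. By~\eqref{eq:m} and the first inequality, $m_{v^\top X}\lesssim m_{a\Gamma}$. We have shown that
\begin{equation}\label{eq:cube}
m_{a\Gamma}\lesssim\rho\quad\Longrightarrow\quad\MM_{\ell_2}\gtrsim N_{\gamma_1}(a).
\end{equation}

\medskip\noindent\textbf{The term $\DD(p)$.} Fix $p\in\GG_\sF(\rho)$ with $r:=\DD(p)/2>0$, and let $a=\|\bar X\|_2/\sqrt d$ under $p$. The variable $a\sqrt d\,|\theta_1|$ has the law of $|\theta^\top\bar X|$, and $\bE(|\theta^\top\bar X|-Q)_+\le b(Q)$. So the second inequality in~\eqref{eq:tails} gives $m_{a\Gamma}\lesssim\beta$. If $N_{\gamma_1}(a)>r$, then~\eqref{eq:cube} gives $\MM_{\ell_2}\gtrsim r$.

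Otherwise put $\ell=r/\gamma_1$ and $y=\bP(a>\ell)$. Lemma~\ref{lem:rate}(1) gives $y\le\gamma_1$ and $\gamma_1\bE[a^2\one_{a\le\ell}]\le r^2$. Taking $L=\ell\sqrt d$ in the definition of $\DD(p)$ shows that $\beta(y)\ge r$. Let $a'$ equal $\ell$ with probability $\gamma_1$ and $0$ otherwise. Then $N_{\gamma_1}(a')\ge r$, so it suffices to show $m_{a'\Gamma}\lesssim\beta$.

For $x\ge y$ we have $m_{a'\Gamma}(x)\le r\,\bE\Gamma\le\beta(x)$. For $z<y$,
\begin{align*}
(a'\Gamma)^*(z)&=\ell\min\big\{\sqrt{\log(\gamma_1/z)},\sqrt d\big\}\\
&\le\ell\min\big\{\sqrt{\log(y/z)},\sqrt d\big\}+\ell\sqrt{\log(\gamma_1/y)}
\ \le\ (a\Gamma)^*(z)+\frac ry.
\end{align*}
The last step uses $a\ge\ell\one_{a>\ell}$ and $\sqrt{\log t}\le t$ for $t\ge1$. So for $x<y$, concavity of $\beta$ gives $m_{a'\Gamma}(x)\le m_{a\Gamma}(x)+x\beta(y)/y\lesssim\beta(x)$. This proves $\MM_{\ell_2}\gtrsim\DD(p)$.

\medskip\noindent\textbf{The table.} In the first four rows $\rho$ is concave, and the entry is the order of $\Psi_\rho(\epsilon,\gamma)$. Only the bound $\MM_{\ell_2}\gtrsim\Psi_\rho(0,\gamma_1)$ remains to be shown. For $\rho(x)=x^\alpha$, take $a=a_{\gamma_1}$ from~\eqref{eq:hardy} and put $k=1/(1-\alpha)$. Then $\bP(a>t)\le t^{-k}$, so $\bP(a\Gamma>t)\le t^{-k}\bE\Gamma^k$ and $m_{a\Gamma}\le C_\alpha\rho$. For the fourth row take $a=1$, for which $m_\Gamma\lesssim\rho$ and $N_{\gamma_1}(a)=\sqrt{\gamma_1}$. In both cases~\eqref{eq:cube} applies. For $\rho(x)=x$, Lemma~\ref{lem:rate}(2) gives $\|\bar X\|_2\le2$ almost surely. So $\DD(p)\le2/\sqrt n$, which gives the last row.
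\end{proof}

\subsection{Second-moment estimation}

For second moments only the class $\sF$ in the loss changes.

\begin{corollary}\label{cor:sec}
Let $p^\star\in\GG_{\sF_{\sf sec}}(\rho)$, and let $q$ be a GAN projection onto this family. With probability at least $1-\delta$,
\[
\|\bE_q[XX^\top]-\bE_{p^\star}[XX^\top]\|_2\le C\,\Psi_\rho(\epsilon,\gamma).
\]
For $d\ge2$ and $\rho$ as in the first four rows of the table, this is the minimax error up to a factor depending on $\alpha$.
\end{corollary}

\begin{remark}
By~\eqref{eq:warren}, Theorem~\ref{thm:main} also applies to $\{\pm(v^\top x)^k:\|v\|_2\le1\}$, that is, to moment tensors of order $k$. For sub-Gaussian vectors of unit scale, $s\le C_k$ and $\beta(x)\le C_kx\log^{k/2}(e/x)$. The error is then at most $C_k(\epsilon\log^{k/2}(e/\epsilon)+\sqrt\gamma)$. The bound of~\cite{ort} has $\epsilon\log^k(1/\epsilon)$ in this case, although it uses the effective rank in place of $d$ and does not need the scale.
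\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:sec}]
The upper bound is part 1 of Theorem~\ref{thm:main}. For the lower bound, let $Y$ range over the distributions on $\bR^{d-1}$ used for the table, taking $a=a_{\gamma_0}$ in the confidence step. There are finitely many of them, and each has bounded support. Put $X=(H,Y/(2H))$ for a large number $H$. For $v=(v_1,v')$ in the unit ball,
\[
|(v^\top X)^2-v_1^2H^2|=\Big|v_1v'^\top Y+\frac{(v'^\top Y)^2}{4H^2}\Big|\le2|v'^\top Y|.
\]
By Lemma~\ref{lem:rate}(2), a constant multiple of $X$ lies in $\GG_{\sF_{\sf sec}}(\rho)$. The off-diagonal block of $\bE[XX^\top]$ is $\bE Y/2$, so the lower bounds for the mean carry over.
\end{proof}

\subsection{Linear regression}\label{sec:reg}

For a distribution $p$ of $(X,Y)$ with finite second moments, write $\|v\|_p^2=\bE_p(v^\top X)^2$, and let $\theta_p$ minimize $\bE_p(Y-\theta^\top X)^2$. As in~\cite{zjs,zjj}, the family $\GG_{\sf reg}(\psi)$ consists of the $p$ under which
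\[
\|(v^\top X)^2\|_\psi\le\sigma_1^2\|v\|_p^2\ \text{ for all }v,\qquad\|(Y-\theta_p^\top X)^2\|_\psi\le\sigma_2^2.
\]
We use the loss~\eqref{eq:A} with $\sC=\sC_\psi$ and
\[
\sF_{\sf reg}=\{(v^\top x)(ty-\theta^\top x):v,\theta\in\bR^d,\ t\in\bR\}.
\]
Let $\RR_\psi$ be the rate function of $\sC_\psi$.

\begin{corollary}\label{cor:reg}
Let $p^\star\in\GG_{\sf reg}(\psi)$, let $q$ be a GAN projection onto this family, and assume $\sigma_1^2\RR_\psi(\epsilon,\gamma)\le c$. With probability at least $1-\delta$,
\[
\bE_{p^\star}\big[(Y-\theta_q^\top X)^2-(Y-\theta_{p^\star}^\top X)^2\big]\le C\sigma_1^2\sigma_2^2\,\RR_\psi(\epsilon,\gamma)^2.
\]
\end{corollary}

\begin{remark}
For $\psi(x)=e^x-1$ we have $\RR_\psi^2\lesssim\epsilon^2\log^2(e/\epsilon)+\gamma$. For $\psi(x)=x^k$ with $k>1$, we have $b(Q)\le Q^{1-k}$ and $s(Q)^2\le Q^{(2-k)_+}$. Hence $\RR_\psi^2\lesssim\epsilon^{2-2/k}+\gamma^{\min(1,\,2-2/k)}$. The bound of~\cite[Corollary 3]{zjj} for this family is $(\epsilon+\sqrt\gamma)^{1-1/k}$. Rates comparable to ours for $k\ge2$ were obtained with trimmed means in~\cite{or}.
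\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
In the proof of part 1 of Theorem~\ref{thm:main}, the inclusion $\GG\subset\GG_\sF(\sC)$ is used only when applying Lemma~\ref{lem:modulus}. So with probability at least $1-\delta$, both $A(p^\star,\hat p_n)$ and $A(q,\hat p_n)$ are at most $2u_Jw_J$, for a level with $\eta:=40r_J\lesssim\RR_\psi(\epsilon,\gamma)$. The class $\sF_{\sf reg}$ is closed under scaling, and centering at most doubles an Orlicz norm. Applying Lemma~\ref{lem:modulus} to a multiple of $f$ gives
\begin{equation}\label{eq:reg}
|\bE_qf-\bE_{p^\star}f|\le\eta\max(\|f\|_{\psi,q},\|f\|_{\psi,p^\star})\qquad\text{for all }f\in\sF_{\sf reg},
\end{equation}
where the second subscript indicates the distribution.

By assumption we may take $\eta\sigma_1^2\le1/2$. Let $v=\theta_q-\theta_{p^\star}$. Applying~\eqref{eq:reg} to $(v^\top x)^2$ gives $\|v\|_{p^\star}^2\le2\|v\|_q^2$. Next take
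\[
f=(v^\top x)(y-\theta_{p^\star}^\top x)=(v^\top x)(y-\theta_q^\top x)+(v^\top x)^2.
\]
The normal equations give $\bE_{p^\star}f=0$ and $\bE_qf=\|v\|_q^2$. The AM--GM inequality and convexity of $\psi$ give $\|UU'\|_\psi^2\le\|U^2\|_\psi\|U'^2\|_\psi$. So~\eqref{eq:reg} yields
\[
\|v\|_q^2\le\eta\big(\sqrt2\,\sigma_1\sigma_2\|v\|_q+\sigma_1^2\|v\|_q^2\big).
\]
Hence $\|v\|_q\le2\sqrt2\,\eta\sigma_1\sigma_2$. The excess loss equals $\|v\|_{p^\star}^2$, which is at most $16\eta^2\sigma_1^2\sigma_2^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{az} P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.

\bibitem{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.

\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.

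\bibitem{ctbj} Y.~Cherapanamjeri, N.~Tripuraneni, P.~L. Bartlett, and M.~I. Jordan. Optimal mean estimation without a variance. In \emph{COLT}, 2022.

\bibitem{cl} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

\bibitem{dlsv} T.~Dang, J.~C.~H. Lee, M.~Song, and P.~Valiant. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. In \emph{NeurIPS}, 2023.

\bibitem{depersin} J.~Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.

\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2016.

\bibitem{dkp} I.~Diakonikolas, D.~M. Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.

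\bibitem{glyz} C.~Gao, J.~Liu, Y.~Yao, and W.~Zhu. Robust estimation and generative adversarial nets. arXiv:1810.02030, 2018.

\bibitem{gyz} C.~Gao, Y.~Yao, and W.~Zhu. Generative adversarial nets for robust scatter estimation: A proper scoring rule perspective. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{gk} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Annals of Probability}, 34, 2006.

\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{lepski} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1991.

\bibitem{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

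\bibitem{lm} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Annals of Statistics}, 49, 2021.

\bibitem{fgan} S.~Nowozin, B.~Cseke, and R.~Tomioka. $f$-GAN: Training generative neural samplers using variational divergence minimization. In \emph{NeurIPS}, 2016.

\bibitem{or} R.~I. Oliveira and L.~Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

\bibitem{ort} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.

\bibitem{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

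\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vpz} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

\bibitem{wt} Z.~Wang and Z.~Tan. Tractable and near-optimal adversarial algorithms for robust estimation in contaminated Gaussian models. arXiv:2112.12919.

\bibitem{zjj} B.~Zhu, J.~Jiao, and M.~I. Jordan. Robust estimation for nonparametric families via generative adversarial networks. arXiv:2202.01269, 2022.

\bibitem{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and robust statistics. arXiv:1909.08755, 2019.

\end{thebibliography}

\end{document}
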